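# Ensemble Anonymization: Near-Optimal Guaranteed Answers to Every Counting Workload on Independent Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database (StatDB) should answer unlimited counting queries with intervals that always contain the true counts, without letting an adversary become confident about any individual. This paper studies how short the intervals can be. The $n$ sensitive values are independent, each uniform on a candidate set known to both the server and the adversary. The adversary also knows the quasi-identifiers, the algorithm, and the answers to all queries. Error is the root-mean-square length of a query's interval, over the data and the server's coins. Constants depend on the size of the sensitive domain and on the privacy level.

Let $D$ be the determinant lower bound of the query matrix. For every workload, we show that error $O(D\sqrt{\log n})$ suffices to keep every individual's posterior close to the prior with probability one. The server stores a constant number of tables and no query log. Error $\Omega(D)$ is necessary for the worst choice of candidate sets, and the factor $\sqrt{\log n}$ is necessary for some workloads. If privacy is required only on average, the optimal error for the worst candidate sets is $\Theta(D)$ for every workload. We do not give an efficient algorithm for preparing the tables.

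**Keywords:** Privacy, Statistical Database, Reconstruction, Determinant Lower Bound

## 1. INTRODUCTION

Consider a microdata table whose *quasi-identifier* (QI) attributes are public and whose remaining attribute is sensitive. Researchers want counts about the table, and an adversary wants the sensitive value of a particular person.

As an example, suppose that the true diseases form one of the last three columns of Table 1. A server that has forgotten which one can still give correct answers. Asked how many people of age at most 40 have flu, it obtains the counts 1, 2, 1 and returns $[1,2]$. No sequence of queries reveals more than Table 1 itself.

| Name | Age | $X^1$ | $X^2$ | $X^3$ |
|---|---|---|---|---|
| Ana | 21 | flu | asthma | ulcer |
| Ben | 25 | asthma | ulcer | flu |
| Cy | 34 | ulcer | flu | asthma |
| Dee | 40 | asthma | flu | ulcer |
| Eli | 47 | flu | ulcer | asthma |

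**Table 1: Three possible versions of the microdata**

If the three versions are equally likely, the adversary's confidence about each person is $1/3$. This condition needs care. An adversary who knows how the false versions were chosen may recognize the true one.

### 1.1 The Accuracy Question

Xiao and Tao [19] asked for a StatDB that answers infinitely many queries, returns only correct intervals, and bounds the adversary's confidence about every individual. Their *dynamic anonymization* tailors an anonymized table to each query. With anatomy, it finds the best interval permitted by a given bucketization. This leaves open how accurate *any* StatDB with these three properties can be.

Reconstruction attacks [4, 14] give lower bounds. They concern a severe failure, in which most values of some group are recovered. The requirement above is much stricter than avoiding that failure, since it covers every individual under every possible outcome. We show that, on independent data, the errors needed for the two goals differ by at most a factor $O(\sqrt{\log n})$, and that this factor can occur.

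### 1.2 Ensemble Anonymization

Our server stores a constant number of tables, as in Table 1. They are drawn jointly so that (i) each has exactly the prior distribution, (ii) every individual takes all candidate values almost equally often, and (iii) the tables give similar counts. Property (i) makes the tables equally likely, even to an adversary who knows the algorithm.

To obtain all three properties, we divide the population into $r$ groups of *helpers*. A group's contribution to the counts is random. We show that it is close, in transportation distance, to a noise vector under which no single value can be detected. The group can therefore absorb changes in everyone else's values. The helpers themselves are not protected by this step. However, each person is a helper in only a $1/r$ fraction of the tables, so everyone is protected in the collection.

### 1.3 Contributions and Paper Organization

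All results assume the independent priors of Definition 1, a fixed sensitive domain, and a fixed privacy level. Optimal errors refer to the worst such prior. For a query matrix $A$, let $D$ be the maximum of $|\det A'|^{1/t}$ over all $t$ and all $t\times t$ submatrices $A'$.

First, for every workload, the optimal error lies between $\Omega(D)$ and $O(D\sqrt{\log n})$ (Theorem 1). It is also $O(\gamma_2(A))$, the error of the Gaussian factorization mechanism. That mechanism provides neither certain intervals nor a probability-one bound on posteriors.

Second, under average privacy the optimal error is $\Theta(D)$ for every workload (Theorem 2). This is a constant-factor converse to reconstruction attacks.

Third, there are two-dimensional range workloads with $D=1$ and optimal error $\Theta(\sqrt{\log n})$ (Theorem 3). Hence the worst-case price of protecting everyone, compared with average protection, is $\Theta(\sqrt{\log n})$.

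Section 2 reviews earlier work, and Section 3 gives preliminaries. Section 4 states the theorems. Section 5 develops the coupling that Section 6 uses to construct the StatDB. Section 7 treats average privacy, Section 8 proves the lower bounds, and Section 9 applies the results to range queries. Section 10 concludes.

## 2. RELEVANCE TO PREVIOUS WORK

**Interval Answers.** Gopal, Garfinkel and Goes [8] answer unlimited queries with correct intervals by hiding the true data in a larger set. Xiao and Tao [19] define intervals through possible microdata instances. We use this idea, and add a posterior guarantee together with near-optimal bounds on interval length.

**Posterior Privacy.** Bounds on the adversary's posterior appear in [6, 11, 16, 17], and randomness in the data is used as a source of privacy in [2]. The minimality attack [18] shows that the anonymization algorithm must be treated as public, as it is in [20] and here.

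**Reconstruction and Discrepancy.** The parameter $D$ is due to Lovász, Spencer and Vesztergombi [10]. Muthukrishnan and Nikolov [14] connected discrepancy with the attack of Dinur and Nissim [4]. Our general lower bound is a variant of the spectral arguments in this line of work. Our nested subspaces are modeled on the recursive decomposition of Nikolov, Talwar and Zhang [15], who also use minimax to pass between averaged and worst-case queries.

**Differential Privacy.** The closest general upper bounds come from Gaussian factorization mechanisms [13, 15]. For fixed privacy parameters their root-mean-square error is of order $\gamma_2(A)$, which can be $\Theta(D\log n)$ [13]. Controlling all $n$ posteriors by a union bound costs a further factor $\sqrt{\log n}$. Pure differential privacy controls them with probability one under independent priors. However, it admits no informative interval that is always correct, and it needs worst-case error $\Omega(\log^{3/2}n)$ on prefix counts, where $D=1$ [9]. Our smaller error comes from a different promise. Differential privacy holds regardless of the prior, whereas our server is built for a given prior.

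**Gaussian Approximation.** Transportation bounds for sums of independent vectors are proved in [3, 5, 7, 21]. We need a bound in terms of Kolmogorov widths, and prove it in Section 5. Gaussian interpolation and Hermite expansion are standard in this subject; see in particular Bonis [3].

## 3. PRELIMINARIES

### 3.1 Workloads and Adversaries

There are $n\ge2$ individuals, and the sensitive domain is $[k]$ with $k\ge2$. Since QI values are public, a QI predicate is a vector $a\in\{0,1\}^n$. A *workload* is a nonzero matrix $A$ whose rows are such vectors.

For a table $x\in[k]^n$, let $\mathbf 1_v(x)\in\{0,1\}^n$ indicate the individuals with value $v$. A *query* consists of a row $a$ and a set $J\subseteq[k]$. Its answer is $\sum_{v\in J}a\cdot\mathbf 1_v(x)$.

**Definition 1 (Prior).** A prior is specified by nonempty candidate sets $K_1,\dots,K_n\subseteq[k]$. The microdata $X$ is uniform on $\Omega=\prod_iK_i$. Both the server and the adversary know the prior. Individual $i$ is *uncertain* if $|K_i|\ge2$. □

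The choice $K_i=[k]$ describes an adversary who knows only the QI values. Smaller sets express further knowledge. Any product distribution whose probabilities are multiples of $1/h$ is also covered, by splitting each value into $h$ copies.

### 3.2 Widths

Let $D_t$ be the maximum of $|\det A'|^{1/t}$ over $t\times t$ submatrices, or zero if there are none. Thus $D=\max_tD_t$. Let $\gamma_2(A)$ be the least $\gamma$ such that $A=UV$, where the rows of $U$ have norm at most $\gamma$ and the columns of $V$ have norm at most 1. All vector norms are Euclidean.

**Definition 2 (Widths).** For a probability distribution $q$ on the rows, let $b_1,\dots,b_n$ be the columns of $B=\operatorname{diag}(\sqrt q)A$. Set
$$w_t=\min_{\dim V<t}\ \max_i\operatorname{dist}(b_i,V),\qquad \lambda=\sup_q\max_t\sqrt t\,w_t,\qquad \Lambda=\sup_q\Big(\sum_{t\ge1}w_t^2\Big)^{1/2},$$
where $V$ ranges over linear subspaces. □

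**Lemma 1.**

*(a) If $w_t>0$, some $t$ columns of $B$ have a Gram matrix $G$ with $\det G\ge w_t^{2t}$ and $\operatorname{tr}G^{-1}\le t/w_t^2$.*

*(b) The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of any $s$ columns of $B$ satisfy $\sigma_j\le2\lambda\sqrt s/j$.*

*(c) $w_t^2\le eD_t^2/t$, and $D/(2e)\le\lambda\le\sqrt e\,D$.*

*(d) $\Lambda\le\min\{\lambda\sqrt{1+\ln n},\ \gamma_2(A)\}$.*

*Proof.* (a) Take $t$ columns with maximum Gram determinant. Greedy selection shows that this determinant is at least $w_t^{2t}$. Each chosen column has distance at least $w_t$ from the span of the others, since otherwise an exchange would increase the determinant. The diagonal entries of $G^{-1}$ are the inverse squares of these distances.

(b) The Eckart–Young theorem gives $\sum_{j'\ge t}\sigma_{j'}^2\le sw_t^2\le s\lambda^2/t$. Take $t=\lceil j/2\rceil$.

(c) By Cauchy–Binet,
$$\det G\le D_t^{2t}\sum_{|I|=t}\prod_{a\in I}q_a\le D_t^{2t}/t!.$$
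With (a), this proves the first and last inequalities. For an $s\times s$ submatrix $A'$, let $q$ be uniform on its rows. Then (b) gives $|\det A'|\le s^{s/2}(2\lambda\sqrt s)^s/s!\le(2e\lambda)^s$.

(d) The first bound holds because $w_t=0$ for $t>n$. For the second, take an optimal factorization $A=UV$. Then $w_t$ is at most the $t$-th singular value of $\operatorname{diag}(\sqrt q)U$, whose Frobenius norm is at most $\gamma_2(A)$. □

### 3.3 Two External Tools

Write $W_2(Y,Y')$ for the minimum of $(\mathbb E\|Y-Y'\|^2)^{1/2}$ over couplings of the two laws.

**Fact 1 ([1, Theorem 8.3.1]).** *Let $S_\theta$, $0\le\theta\le1$, be an $L^2$-continuous family of random vectors. Suppose that a Borel vector field $u_\theta$ satisfies*
$$\tfrac{d}{d\theta}\mathbb E\varphi(S_\theta)=\mathbb E\langle u_\theta(S_\theta),\nabla\varphi(S_\theta)\rangle$$
*for all smooth compactly supported $\varphi$. Then $W_2(S_0,S_1)\le\int_0^1(\mathbb E\|u_\theta(S_\theta)\|^2)^{1/2}d\theta$.*

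**Fact 2 (Marcus, Spielman and Srivastava [12, Corollary 1.5]).** *Suppose that finitely many vectors satisfy $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\delta$. For every $r$, they can be partitioned into $r$ parts such that, in each part, $\sum u_iu_i^\top\preceq(r^{-1/2}+\delta^{1/2})^2I$.*

## 4. PRIVACY PRESERVING STAT. DB.

**Definition 3 (StatDB).** A StatDB is a randomized map from $X$ to an *answer sheet* $R$. The sheet assigns to every query an interval that contains its answer with probability one. The *error* is the maximum over queries of $(\mathbb E[\text{length}^2])^{1/2}$. □

An interactive server yields an answer sheet when it is asked every query. Conversely, a server holding a sheet can answer any adaptive sequence of queries without revealing more than the sheet.

**Definition 4 (Privacy).** Let $\operatorname{loss}_i$ be the total variation distance between the law of $X_i$ given $R$ and the uniform law on $K_i$. The StatDB is *$\varepsilon$-private* if, with probability one, $\operatorname{loss}_i\le\varepsilon$ for all $i$. It is *$\varepsilon$-private on average* if the mean of $\mathbb E\operatorname{loss}_i$ over the uncertain individuals is at most $\varepsilon$. □

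If every $|K_i|>m$, then $\varepsilon$-privacy with $\varepsilon=1/(m(m+1))$ bounds every confidence by $1/m$, which is the guarantee sought in [19]. Some slack is needed. At $\varepsilon=0$, posterior means equal prior means, so the error is at least the prior standard deviation of each count.

Let $\operatorname{opt}(A)$ be the maximum, over priors, of the infimum error of an $\varepsilon$-private StatDB. Define $\operatorname{opt}_{\rm avg}(A)$ in the same way for average privacy. From now on $0<\varepsilon\le1/4$. The symbols $\lesssim$ and $\Theta$ hide constants that depend only on $k$, $\varepsilon$ and any subscripts.

**Theorem 1.** *For every workload,*
$$D\ \lesssim\ \operatorname{opt}(A)\ \lesssim\ \Lambda\ \lesssim\ \min\{D\sqrt{\log n},\ \gamma_2(A)\}.$$
*For every prior, the upper bound is attained by a StatDB that stores $M$ tables, where $M$ depends only on $k$ and $\varepsilon$.*

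**Theorem 2.** *For every workload, $\operatorname{opt}_{\rm avg}(A)=\Theta(D)$.*

**Theorem 3.** *For infinitely many $n$, there is a workload of two-dimensional range predicates with $D=1$ and $\operatorname{opt}(A)=\Theta(\sqrt{\log n})$. The lower bound holds for the prior $K_i=[k]$.*

By Lemma 1(c), $\Lambda^2\le e\sum_tD_t^2/t$. The bounds of Theorem 1 therefore match whenever $D_t=O((t/n)^cD)$ for a fixed $c>0$.

Both upper bounds use the following structure.

**Definition 5 (Ensemble).** An *ensemble* is a random tuple $(X^1,\dots,X^M)$ in which each $X^s$ is uniform on $\Omega$. The *imbalance* of $i$ is the total variation distance between the empirical law of $X_i^1,\dots,X_i^M$ and the uniform law on $K_i$. The ensemble is *balanced* if all imbalances are at most $\varepsilon$ with probability one. It is *balanced on average* if the mean expected imbalance of the uncertain individuals is at most $\varepsilon$. □

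**Lemma 2.** *Fix a prior and $M$. Suppose that for every $q$ there is a balanced ensemble with*
$$\mathbb E\|B(\mathbf 1_v(X^s)-\mathbf 1_v(X^{s'}))\|^2\le\alpha^2\quad\text{for all }v,s,s'.\tag{1}$$
*Then some $\varepsilon$-private StatDB stores $M$ tables and has error at most $kM\alpha$. The same holds for the average notions.*

*Proof.* For a row $a$, put $\Delta(a)=\max_{s,s'}\sum_v|a\cdot(\mathbf 1_v(X^s)-\mathbf 1_v(X^{s'}))|$. Condition (1) gives $\sum_aq_a\mathbb E\Delta(a)^2\le(kM\alpha)^2$. The laws of balanced ensembles form a polytope, as do those of ensembles balanced on average. By the minimax theorem, one ensemble has $\mathbb E\Delta(a)^2\le(kM\alpha)^2$ for all $a$.

Given microdata $x$, the server picks $s\in[M]$ uniformly, draws this ensemble conditioned on $X^s=x$, and forgets $s$. It answers a query with the minimum and maximum count among the stored tables. The interval is correct and has length at most $\Delta(a)$.

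Each $X^s$ has the law of the microdata, so the stored tuple is independent of $s$. Hence the posterior of $X_i$ given the tuple is its empirical law. The sheet is a function of the tuple, and privacy follows from convexity of total variation distance. □

## 5. THE LAYERING TECHNIQUE

Fix $q$, and let $(b_i)$ be any subfamily of the columns of $B$. Its widths are at most $w_t$. Put $\Sigma=\sum_ib_ib_i^\top$. This section shows that little noise is needed to make every $b_i$ small relative to the total covariance (Lemma 4). It also shows that random sums of the $b_i$ are nearly Gaussian (Lemma 6). Both statements are trivial if all $b_i$ vanish, so assume otherwise.

### 5.1 Layers

Let $U_\ell$ be the sum of the subspaces attaining $w_1,w_2,w_4,\dots,w_{2^\ell}$. Let $\Pi_\ell$ be the orthogonal projection onto $U_\ell$, and put $P_\ell=\Pi_\ell-\Pi_{\ell-1}$ for $\ell\ge1$. Then $\Pi_0=0$, $\operatorname{rank}P_\ell\le2^\ell$ and $\dim U_\ell\le2^{\ell+1}$. Define
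$$\tau_\ell=\max_{0\le j\le\ell}2^{-9(\ell-j)/8}\,w_{2^j}^2,\qquad T_\ell=\sum_{j=1}^{\ell}2^{(\ell-j)/8}P_j.$$
The widths are nonincreasing, so $\sum_j2^jw_{2^j}^2\le2\Lambda^2$. It follows that
$$\|b_i-\Pi_\ell b_i\|^2\le\tau_\ell,\qquad \tau_{\ell+1}\le\tau_\ell\le2^{9/8}\tau_{\ell+1},\qquad \sum_\ell2^\ell\tau_\ell\lesssim\Lambda^2.\tag{2}$$
The map $T_\ell$ magnifies the earlier subspaces. This will make errors from different layers almost orthogonal.

Given a partition of the indices into layers $L_0,\dots,L_h$, write $\bar b_i=\Pi_\ell b_i$ for $i\in L_\ell$, and $\Sigma_\ell=\sum_{i\in L_\ell}\bar b_i\bar b_i^\top$.

**Lemma 3.** *There is a partition with $|L_\ell|\le2^\ell$ such that, for $\ell\ge1$, $i\in L_\ell$ and $\tau\ge\tau_\ell$,*
$$(T_\ell b_i)^\top(T_\ell\Sigma_{\ell-1}T_\ell+\tau I)^{-1}(T_\ell b_i)\le\kappa\,(\tau_\ell/\tau)^{2/5},\tag{3}$$
*where $\kappa$ is an absolute constant.*

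*Proof.* Suppose that the layers before $L_\ell$ have been chosen. Put $y_i=T_\ell b_i$. For an index set $L$, let $C_L=\sum_{i\in L}y_iy_i^\top$ and
$$\Phi(L)=\int_0^\infty\tau^{-3/5}\ln\det(I+C_L/\tau)\,d\tau.$$
Build $L_\ell$ by repeatedly adding the unassigned index that increases $\Phi$ most. Stop after $2^\ell$ additions, or when no index remains.

By (2), $\|P_jy_i\|^2\le2^{(\ell-j)/4}\tau_{j-1}\lesssim2^{11(\ell-j)/8}\tau_\ell$. Apply Hadamard's inequality in a basis adapted to the $P_j$, and then concavity of the logarithm. For an absolute constant $c$,
$$\ln\det(I+C_{L_\ell}/\tau)\le\sum_{j=1}^\ell2^j\ln\!\big(1+c\,2^{19(\ell-j)/8}\tau_\ell/\tau\big).$$
The integral $\int_0^\infty\tau^{-3/5}\ln(1+y/\tau)\,d\tau$ is a constant multiple of $y^{2/5}$. Hence
$$\Phi(L_\ell)\lesssim\tau_\ell^{2/5}\sum_{j\le\ell}2^j\,2^{19(\ell-j)/20}\lesssim2^\ell\tau_\ell^{2/5}.$$

Suppose that $i$ remains unassigned, so $|L_\ell|=2^\ell$. Adding $i$ to a set $L$ increases $\Phi$ by
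$$\int_0^\infty\tau^{-3/5}\ln(1+f_L(\tau))\,d\tau,\qquad f_L(\tau)=y_i^\top(C_L+\tau I)^{-1}y_i.$$
The function $f_L(\tau)$ is nonincreasing in both $L$ and $\tau$. At $L=L_\ell$, the increase is therefore at most each of the $2^\ell$ greedy increases, and so is $O(\tau_\ell^{2/5})$. It is also at least $\frac52\tau^{2/5}\ln(1+f_{L_\ell}(\tau))$ for every $\tau$. For $\tau\ge\tau_{\ell+1}$ this bounds the logarithm by a constant, and yields $f_{L_\ell}(\tau)\lesssim(\tau_{\ell+1}/\tau)^{2/5}$.

Finally,
$$T_{\ell+1}\Sigma_\ell T_{\ell+1}=2^{1/4}C_{L_\ell},\qquad T_{\ell+1}b_i=2^{1/8}y_i+P_{\ell+1}b_i,$$
and $\|P_{\ell+1}b_i\|^2\le\tau_\ell$. The left side of (3) at level $\ell+1$ is thus $O(f_{L_\ell}(\tau)+\tau_\ell/\tau)$, as required. □

Fix these layers, and put
$$N_0=\sum_{\ell=1}^h\tau_\ell\Pi_\ell,\qquad F=\sum_i(b_i-\bar b_i)(b_i-\bar b_i)^\top.$$
By (2), both matrices have trace $O(\Lambda^2)$.

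**Lemma 4.** *For every $\delta>0$ there is $N\succ0$ such that $\operatorname{tr}N\lesssim_\delta\Lambda^2$ and $b_ib_i^\top\preceq\delta(\Sigma+N)$ for all $i$.*

*Proof.* Choose $c\ge1$ with $\kappa c^{-2/5}\le\delta/4$. For $i\in L_\ell$ with $\ell\ge1$, inequality (3) gives
$$T_\ell b_ib_i^\top T_\ell\preceq\tfrac\delta4(T_\ell\Sigma_{\ell-1}T_\ell+c\tau_\ell I).$$
Multiply on both sides by the pseudoinverse of $T_\ell$, whose square is at most $\Pi_\ell$. Since $\Sigma_{\ell-1}\preceq2\Sigma+2F$, we obtain
$$\bar b_i\bar b_i^\top\preceq\tfrac\delta4(2\Sigma+2F+cN_0).$$
This also holds in $L_0$, where $\bar b_i=0$. Now use $b_ib_i^\top\preceq2\bar b_i\bar b_i^\top+2F$. Take $N=cN_0+(1+2/\delta)F$, plus a sufficiently small positive multiple of $I$. □

### 5.2 Gaussian Coupling

Throughout, $g$ and $g_i$ are independent standard normal variables. Let $V$ have the gamma distribution with shape $1/\beta$ and scale $\beta$, so that $\mathbb EV=1$. Put $Z_\beta=\sqrt V\,g$, with $V$ independent of $g$. In the next two lemmas, the $\xi_i$ are either independent uniform signs or independent copies of $Z_\beta$.

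**Lemma 5.** *Let $\Gamma\sim\mathcal N(0,C_0)$, with $C_0\succ0$, be independent of the $\xi_i$ and $g_i$. Suppose that $\bar\tau>0$ and that vectors $y_1,\dots,y_s$ satisfy*
$$y_i^\top(C_0+\tau I)^{-1}y_i\le\kappa(1+\tau/\bar\tau)^{-2/5}\quad\text{for all }\tau\ge0.$$
*Then $W_2^2\big(\Gamma+\sum_i\xi_iy_i,\ \Gamma+\sum_ig_iy_i\big)\lesssim_\beta s\bar\tau$.*

*Proof.* We interpolate between the two laws and bound the velocity.

*Step 1: interpolation.* Set $S_\theta=\Gamma+\sum_i(\mu_i+\sqrt{v_i}\,g_i)y_i$, where
$$(\mu_i,v_i)=(\sqrt{1-\theta}\,\xi_i,\ \theta)\ \text{ for signs},\qquad (\mu_i,v_i)=(0,\ \theta+(1-\theta)V_i)\ \text{ for }Z_\beta.$$
The laws of $S_0$ and $S_1$ are those in the statement. Let $\mathcal F$ be generated by the signs or by the $V_i$, respectively. Given $\mathcal F$, the vector $S_\theta$ is Gaussian with covariance
$$C=C_0+\sum_iv_iy_iy_i^\top\succeq C_0+\theta\sum_iy_iy_i^\top.\tag{4}$$

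We claim that, for imaginary $z$,
$$\partial_\theta\,\mathbb Ee^{\mu_iz+v_iz^2/2}=\mathbb E\big[\psi_i(z)\,e^{\mu_iz+v_iz^2/2}\big],\qquad \psi_i(z)=\sum_{p\ge4}c_{p,i}\frac{z^p}{p!},$$
where the real coefficients depend only on $\theta$ and on $\xi_i$ or $V_i$, and satisfy $\mathbb Ec_{p,i}^2\lesssim_\beta9^p$.

For signs, put $c=\sqrt{1-\theta}$. Differentiating $\cosh(cz)e^{\theta z^2/2}$ shows that we can take
$$\psi_i(z)=\frac{z^2}2\Big(\cosh(cz)-\frac{\sinh(cz)}{cz}\Big)e^{-\mu_iz}.$$
This has no terms of degree below four, and its coefficients are dominated in absolute value by those of $e^{3z}$. For $Z_\beta$, the identity $\mathbb E(V-1)f(V)=\beta\,\mathbb EVf'(V)$ gives $\psi_i(z)=-\beta(1-\theta)V_iz^4/4$. This proves the claim.

Let $\varphi(x)=e^{z\cdot x}$, where $z$ is now an imaginary vector. By independence and the product rule,
$$\tfrac d{d\theta}\mathbb E\varphi(S_\theta)=\mathbb E\Big[\sum_i\psi_i(z\cdot y_i)\,\varphi(S_\theta)\Big].\tag{5}$$

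*Step 2: a velocity field.* Condition on $\mathcal F$. Work in a measurably chosen orthonormal eigenbasis $(e_\alpha)$ of $C$, with eigenvalues $\rho_\alpha$. In multi-index notation,
$$\sum_i\psi_i(z\cdot y_i)=\sum_{|\nu|\ge4}t_\nu z^\nu,\qquad t_\nu=\frac1{\nu!}\sum_ic_{|\nu|,i}\,y_i^\nu.$$
Let $\hat g=C^{-1/2}(S_\theta-\mathbb E[S_\theta\mid\mathcal F])$. The Hermite polynomials $H_\nu(\hat g)$ are orthogonal with squared norms $\nu!$. They satisfy
$$\mathbb E[H_\nu(\hat g)\varphi(S_\theta)\mid\mathcal F]=\rho^{\nu/2}z^\nu\,\mathbb E[\varphi(S_\theta)\mid\mathcal F].$$
For each $\nu$, choose an index $\alpha(\nu)$ in its support with the *smallest* eigenvalue. Let $\nu'$ be $\nu$ with that entry reduced by one. Define
$$u=\sum_\nu t_\nu\,\rho^{-\nu'/2}H_{\nu'}(\hat g)\,e_{\alpha(\nu)}.$$
Step 3 shows that this series converges in $L^2$. The right side of (5) then equals $\mathbb E[u\cdot\nabla\varphi(S_\theta)]$.

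*Step 3: its norm.* The pair $(\nu',\alpha(\nu))$ determines $\nu$, so the terms of $u$ are orthogonal. Therefore
$$\mathbb E[\|u\|^2\mid\mathcal F]\le\sum_\nu t_\nu^2\,\nu!\,\rho^{-\nu}\rho_{\alpha(\nu)}.$$
The number $\rho_{\alpha(\nu)}$ is the length of the set of $\tau\ge0$ lying below all eigenvalues in the support of $\nu$. By the multinomial theorem, the last sum equals
$$\int_0^\infty\sum_{p\ge4}\frac1{p!}\sum_{i,j}c_{p,i}c_{p,j}\,Q_{ij}(\tau)^p\,d\tau,\qquad Q_{ij}(\tau)=\sum_{\alpha:\,\rho_\alpha>\tau}\frac{y_{i\alpha}y_{j\alpha}}{\rho_\alpha}.$$
By (4), $0\preceq Q(\tau)\preceq I/\theta$. Also
$$Q_{ii}(\tau)\le2y_i^\top(C+\tau I)^{-1}y_i\le\chi(\tau):=2\kappa(1+\tau/\bar\tau)^{-2/5}.$$
Thus $|Q_{ij}|\le\chi$ and $\sum_jQ_{ij}^2\le\chi/\theta$. Using $2|c_{p,i}c_{p,j}|\le c_{p,i}^2+c_{p,j}^2$, we get
$$\sum_{i,j}c_{p,i}c_{p,j}Q_{ij}^p\le\frac{\chi^{p-1}}\theta\sum_ic_{p,i}^2.$$
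For $p\ge4$ we have $\int_0^\infty\chi^{p-1}d\tau\le5\bar\tau(2\kappa)^{p-1}$. Taking expectations and summing over $p$ gives $\mathbb E\|u\|^2\lesssim_\beta s\bar\tau/\theta$.

Fourier inversion extends the identity $\frac d{d\theta}\mathbb E\varphi(S_\theta)=\mathbb E[u\cdot\nabla\varphi(S_\theta)]$ to smooth compactly supported $\varphi$. Apply Fact 1 to the field $\mathbb E[u\mid S_\theta]$. The lemma follows because $\int_0^1\theta^{-1/2}d\theta=2$. □

**Lemma 6.** $W_2\big(\sum_i\xi_ib_i,\ \mathcal N(0,\Sigma)\big)\lesssim_\beta\Lambda$.

*Proof.* Let $\Gamma_0\sim\mathcal N(0,N_0)$ be independent of the other variables. Consider the hybrids
$$Y_\ell=\Gamma_0+\sum_{j\le\ell}\sum_{i\in L_j}g_i\bar b_i+\sum_{j>\ell}\sum_{i\in L_j}\xi_i\bar b_i.$$
The hybrids $Y_{\ell-1}$ and $Y_\ell$ differ only in layer $\ell$. Both contain an independent summand with law $\mathcal N(0,\Sigma_{\ell-1}+\tau_\ell\Pi_\ell)$.

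Apply Lemma 5 in $U_\ell$, with $y_i=T_\ell b_i$ for $i\in L_\ell$, $\bar\tau=\tau_\ell$, and $C_0=T_\ell(\Sigma_{\ell-1}+\tau_\ell\Pi_\ell)T_\ell$. Its hypothesis follows from (3), since $T_\ell^2\succeq I$ on $U_\ell$. Undo $T_\ell$ and add the common remaining summands. This couples the two hybrids so that $d_\ell=Y_\ell-Y_{\ell-1}$ lies in $U_\ell$ and
$$\mathbb E\|T_\ell d_\ell\|^2\lesssim_\beta2^\ell\tau_\ell.$$

Glue these couplings together. By Cauchy–Schwarz,
$$\Big\|\sum_\ell d_\ell\Big\|^2=\sum_j\Big\|\sum_{\ell\ge j}P_jd_\ell\Big\|^2\lesssim\sum_j\sum_{\ell\ge j}2^{(\ell-j)/4}\|P_jd_\ell\|^2=\sum_\ell\|T_\ell d_\ell\|^2.$$
By (2), $W_2(Y_0,Y_h)\lesssim_\beta\Lambda$. Finally, $Y_0$ differs from $\sum_i\xi_ib_i$ by a vector of mean square $\operatorname{tr}N_0+\operatorname{tr}F\lesssim\Lambda^2$. The same holds for $Y_h$ and $\sum_ig_ib_i$. □

## 6. HELPER-BASED STAT. DB.

### 6.1 Two Sensitive Values

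Gaussian noise has unbounded likelihood ratios, so it does not bound posteriors with probability one. A small multiple of $Z_\beta$ repairs this.

**Lemma 7.** *For all $\eta,\zeta\in(0,1)$, there are $\beta$ and $\sigma$ such that the density $f$ of the independent sum $\sigma g+\sqrt\eta\,Z_\beta$ satisfies $|f'|\le2\zeta f$.*

*Proof.* Take $\beta=40/(\eta\zeta^2)$ and $\sigma\ge1$. Put $W=\sigma^2+\eta V$, and let $\phi_w$ be the centered normal density of variance $w$. Then
$$f(x)=\mathbb E\phi_W(x),\qquad |f'(x)|=\mathbb E[(|x|/W)\phi_W(x)].$$
Put $u=|x|/\zeta$. The event $W\ge u$ contributes at most $\zeta f(x)$ to $|f'(x)|$. The event $W<u$ is possible only if $u>\sigma^2$, and contributes at most $ue^{-\zeta^2u/2}$.

Suppose that $u>\sigma^2$. By the formula for the gamma density, the event $\eta V\in[4u,5u]$ has probability at least $ce^{-5u/(\eta\beta)}=ce^{-\zeta^2u/8}$, where $c>0$ depends only on $\beta$. On this event $W\in[4u,6u]$. Hence
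$$f(x)\ge c\,(12\pi u)^{-1/2}e^{-\zeta^2u/4}.$$
The second contribution is therefore $O_\beta(u^{3/2}e^{-\zeta^2u/4})f(x)$. For large $\sigma$, this is at most $\zeta f(x)$ for all $u>\sigma^2$. □

In the next lemma, $B$ may be replaced by any subfamily of its columns.

**Lemma 8.** *For every integer $r\ge2$, there are jointly distributed sign vectors $X,X^1,\dots,X^{r^2}$, each uniform, such that $\mathbb E\|B(X^s-X)\|^2\lesssim_r\Lambda^2$ for all $s$, and with probability one*
$$\Big|\frac1{r^2}\sum_sX_i^s\Big|\le\frac5r\quad\text{for all }i.$$

*Proof.* Put $\eta=1/(4r)$ and $\zeta=1/r$, and take $\beta,\sigma$ from Lemma 7. Take $N$ from Lemma 4, with $\delta=\min\{1/(36r^3),\ \eta/\sigma^2\}$.

*Step 1: choosing helpers.* Write $N$ as a finite sum of matrices $uu^\top\preceq\delta(\Sigma+N)$, by splitting its spectral terms into equal pieces. Apply Fact 2 to these vectors and the $b_i$, all multiplied by $(\Sigma+N)^{-1/2}$. Subtracting the other $r-1$ parts from the identity shows that each part has least eigenvalue at least
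$$1-(r-1)(r^{-1/2}+\delta^{1/2})^2\ge\frac1r-2\sqrt{r\delta}-r\delta\ge\frac1{2r}.$$
We obtain a partition $H_1,\dots,H_r$ of the individuals. Each part $H$ satisfies
$$\Sigma_H+N\succeq2\eta(\Sigma+N),\qquad\text{where }\Sigma_H=\sum_{i\in H}b_ib_i^\top.\tag{6}$$

*Step 2: viewing helpers as noise.* Fix a part $H$. Let $Z$ have independent $Z_\beta$ coordinates, and let $\Gamma\sim\mathcal N(0,\Sigma_H+N-\eta\Sigma)$ be independent of $Z$. Put $\Xi=\Gamma+\sqrt\eta\,BZ$.

Replacing $Z$ by a standard normal vector gives the law $\mathcal N(0,\Sigma_H+N)$. That law is within $\sqrt{\operatorname{tr}N}$ of $\mathcal N(0,\Sigma_H)$. For a uniform sign vector $X$, two applications of Lemma 6 therefore give
$$W_2(B_HX_H,\ \Xi)\lesssim_r\Lambda.\tag{7}$$

By (6), the covariance of $\Gamma$ dominates $\eta(\Sigma+N)$. It is therefore positive definite and dominates $\sigma^2b_ib_i^\top$ for every $i$. Thus $\Xi$ has a continuous positive density $p$, and has the law of $(\sigma g+\sqrt\eta Z_i)b_i$ plus an independent vector. Conditioning on that vector and using Lemma 7, we obtain
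$$p(y\pm2b_i)\le e^{4/r}p(y)\quad\text{for all }y,i.\tag{8}$$

Couple $(X_H,\Xi)$ as in (7), independently of $X_{H^c}$. Set $Y=B_{H^c}X_{H^c}+\Xi$. Then $\mathbb E\|BX-Y\|^2\lesssim_r\Lambda^2$, and
$$\Pr[X_{H^c}=x\mid Y]\ \propto\ p(Y-B_{H^c}x).$$
Let $i\notin H$, and condition on $Y$ and on any set of other coordinates outside $H$. By (8), the odds of $X_i=1$ lie in $[e^{-4/r},e^{4/r}]$. Its probability therefore lies in $[\frac12-\frac1r,\frac12+\frac1r]$.

*Step 3: drawing balanced copies.* Given $Y$, draw $r$ copies of $X$ from its conditional law, coupled as follows. Visit the indices $i\notin H$ in order. At each one, draw a fresh uniform $\omega_i\in[0,1)$, shared by all copies. Copy $j$ receives $+1$ exactly when $(\omega_i+j/r)\bmod1$ is below its conditional probability of $+1$, given $Y$ and its own earlier coordinates. Afterwards, complete each copy on $H$ from its conditional law.

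Each copy, paired with $Y$, has the law of $(X,Y)$. So each copy is uniform, and its image under $B$ is within $O_r(\Lambda)$ of $BX$ in $L^2$. For $i\notin H$, the $r$ test points are equally spaced and all thresholds are within $1/r$ of $1/2$. The number of copies receiving $+1$ is thus within 2 of $r/2$. Their signs sum to at most 4 in absolute value.

*Step 4: rotating the helpers.* Perform Steps 2 and 3 for each of $H_1,\dots,H_r$, starting from the same $X$. This produces $r^2$ copies. Each individual is a helper in exactly one batch of $r$ copies. The signs of that individual therefore sum to at most $r+4(r-1)\le5r$ in absolute value. □

### 6.2 Arbitrary Sensitive Domains

*Proof of the upper bounds in Theorem 1.* Fix a prior and $q$. We grow a tree of tables whose root is uniform on $\Omega$. Each level handles one pair of values $\{u,v\}$.

Let $x$ be a node, uniform on $\Omega$, and put
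$$S=\{i:\ \{u,v\}\subseteq K_i,\ x_i\in\{u,v\}\}.$$
Given $S$ and the values outside $S$, the vector $x_S$ is uniform on $\{u,v\}^S$. Identify $u,v$ with $\pm1$ and apply Lemma 8 to $(b_i)_{i\in S}$. Draw the $r^2$ children conditionally on $X=x_S$, leaving the values outside $S$ unchanged. Every child $x'$ is uniform on $\Omega$, and for every value $w$,
$$\mathbb E\|B(\mathbf 1_w(x')-\mathbf 1_w(x))\|^2\lesssim_r\Lambda^2.\tag{9}$$

For individual $i$, consider an *ideal transition* on $K_i$. If $\{u,v\}\subseteq K_i$, it replaces either of these values by a uniform choice between them. In all other cases it does nothing. By Lemma 8, the empirical law of the children's values is within total variation distance $5/(2r)$ of the ideal transition from $x_i$. Stochastic matrices contract this distance. After $h$ levels, the empirical law among the leaves is therefore within $5h/(2r)$ of the result of $h$ ideal transitions.

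Let the levels cycle through all pairs. One cycle of ideal transitions is a doubly stochastic matrix on $K_i$ with all entries at least $2^{-k^2}$. Indeed, one value can reach another by switching at their pair and staying put at every other level. Each cycle thus multiplies the distance to the uniform law by at most $1-2^{-k^2}$.

Choose $h=h(k,\varepsilon)$ so that this distance is at most $\varepsilon/2$, and then put $r=\lceil5h/\varepsilon\rceil$. The $M=r^{2h}$ leaves form a balanced ensemble. By (9) and the triangle inequality, they satisfy (1) with $\alpha\lesssim\Lambda$. Lemma 2 gives $\operatorname{opt}(A)\lesssim\Lambda$, and Lemma 1 gives the stated bounds on $\Lambda$. □

## 7. PERTURBATION-BASED STAT. DB.

For average privacy, it is enough to sample tables from the posterior given a Gaussian perturbation.

*Proof of the upper bound in Theorem 2.* Fix a prior and $q$. Individuals with known values contribute constants to the counts, so discard them. Let $s\ge1$ individuals remain. For a parameter $\delta>0$, put $\tau=\lambda^2/(\delta^2s)$. Let $Y=(Y_v)_{v\in[k]}$, where $Y_v$ is $B\mathbf 1_v(X)$ plus independent $\mathcal N(0,\tau I)$ noise.

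The covariance of $\mathbf 1_v(X)$ is at most $I$, and Lemma 1(b) gives $\sigma_j^2/\tau\le(2\delta s/j)^2$. By independence of the $X_i$ and the Gaussian channel bound,
$$\sum_iI(X_i;Y)\le I(X;Y)\le\frac k2\int_0^\infty\ln\!\Big(1+\frac{(2\delta s)^2}{u^2}\Big)du=\pi k\delta s.$$
Estimate each singular coordinate of $B\mathbf 1_v(X)$ by either its observation or its prior mean. This shows that the minimum mean squared error given $Y$ is at most
$$\sum_j\min\{\tau,\sigma_j^2\}\le4\delta s\tau=4\lambda^2/\delta.$$

Draw $M$ tables independently from the posterior given $Y$. Each is uniform on $\Omega$, and (1) holds with $\alpha^2=8\lambda^2/\delta$. By Pinsker's inequality, Jensen's inequality and the variance of an empirical frequency, the mean expected imbalance is at most
$$\sqrt{\pi k\delta/2}+\tfrac12\sqrt{k/M}.$$
Choose $\delta$ and $M$ to make this at most $\varepsilon$. Lemmas 2 and 1(c) complete the proof. □

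## 8. LOWER BOUNDS

Consider a prior with $K_i=[k]$ on a set $S$ and known values elsewhere. Take any StatDB with error $\alpha$. Put $p_{iv}=\Pr[X_i=v\mid R]$, and define
$$z^v=(\mathbf 1[X_i=v]-p_{iv})_{i\in S},\qquad C_v=\mathbb E\,z^v(z^v)^\top.$$
An interval that always contains a count also contains its posterior mean. Together with the law of total covariance, this gives
$$\mathbb E(a_S\cdot z^v)^2\le\alpha^2\ \text{ for every row }a,\qquad C_v\preceq I/k.\tag{10}$$
Moreover,
$$\sum_v(C_v)_{ii}=1-\mathbb E\sum_vp_{iv}^2\ \ge\ 1-\mathbb E\max_vp_{iv}.\tag{11}$$
The right side is the probability that the adversary's best guess of $X_i$ is wrong.

### 8.1 Reconstruction

*Proof of the lower bounds in Theorems 1 and 2.* Fix $q$ and $t$ with $w_t>0$. Let $S$ index the columns in Lemma 1(a), with Gram matrix $G$. Averaging (10) over $q$ gives $\operatorname{tr}(GC_v)\le\alpha^2$. By Cauchy–Schwarz,
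$$\operatorname{tr}C_v\le k^{-1/2}\operatorname{tr}C_v^{1/2}\le k^{-1/2}\sqrt{\operatorname{tr}(GC_v)\operatorname{tr}G^{-1}}\le\frac{\alpha\sqrt t}{\sqrt k\,w_t}.$$
By (11), the expected fraction of $S$ that is guessed wrongly is at most $\sqrt k\,\alpha/(\sqrt t\,w_t)$. Average privacy requires this fraction to be at least $1-1/k-\varepsilon\ge1/4$. Hence
$$\operatorname{opt}(A)\ge\operatorname{opt}_{\rm avg}(A)\ge\frac{\lambda}{4\sqrt k}\ge\frac D{8e\sqrt k}.\qquad\square$$

### 8.2 The Price of Protecting Everyone

*Proof of Theorem 3.* Let the individuals be the nodes of a complete 400-ary tree with $h$ levels, so $h=\Theta(\log n)$. Let the rows of $A$ be the root-to-leaf paths.

Number the leaves from left to right. Give each node two QI values, the numbers of its first and last descendant leaves. The path to leaf $y$ is then the range predicate "first $\le y$ and last $\ge y$". The ones in each column of $A$ are consecutive, so $A$ is totally unimodular and $D=1$. Theorem 1 gives $\operatorname{opt}(A)\lesssim\sqrt{\log n}$.

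For the lower bound, let $S$ contain all nodes and let the StatDB be $\varepsilon$-private. By (11), $\sum_v(C_v)_{ii}\ge1/4$ for every node. Let $i_1,\dots,i_h$ be an independent uniform path.

For $j<j'$, the node $i_{j'}$ is uniform among $400^{j'-j}$ descendants of $i_j$. By (10), the average of $z^v$ over these descendants has variance at most $400^{-(j'-j)}/k$. Cauchy–Schwarz gives
$$\sum_v\big|\mathbb E\,z^v_{i_j}z^v_{i_{j'}}\big|\le20^{-(j'-j)}.$$
Consequently,
$$k\alpha^2\ge\sum_v\mathbb E\Big(\sum_jz^v_{i_j}\Big)^2\ge h\Big(\frac14-\frac2{19}\Big)\ge\frac h8.\qquad\square$$

## 9. RANGE QUERIES

We return to the query class of [19].

**Corollary 1.** *Fix $d\ge1$, and let $A$ consist of all range predicates on $d$ QI attributes. For arbitrary QI values,*
$$\operatorname{opt}(A)\lesssim_d\log^{d-1/2}n,\qquad \operatorname{opt}_{\rm avg}(A)\lesssim_d\log^{d-1}n.$$
*When the QI values form a cubic grid, both optima are $\Omega(\log^{d-1}n)$.*

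*Proof.* Replace QI values by ranks. Call a product of dyadic intervals in the first $d-1$ attributes a *cell*. There is $L\lesssim_d\log^{d-1}n$ with two properties. Each individual lies in at most $L$ cells. Each range is a union of at most $L$ pieces of the form cell $\times$ interval, whose cells are disjoint.

Fix $q$ and $t$. For a cell $c$ and a value $y$ of the last attribute, define a vector $f_c(y)$. Its entry at row $a$ is $\sqrt{q_a}$ if $a$ has a piece $c\times I$ with $y\in I$, and zero otherwise. If individual $i$ has last attribute $y_i$, then $b_i=\sum_{c\ni i}f_c(y_i)$.

As $y$ increases, each entry of $f_c(y)$ changes at most twice. Charge $q_a$ for a change in entry $a$. The total charge over all cells is at most $2L$.

In each cell, start with the zero vector as representative. Make $f_c(y)$ the new representative whenever the charge since the previous one exceeds $2L/t$. Altogether fewer than $t$ new representatives are chosen. Every $f_c(y)$ is within squared distance $2L/t$ of its representative.

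A row uses at most one cell containing $i$, so the approximation errors for these cells have disjoint supports. Hence $w_t^2\le2L^2/t$ and $\lambda\le\sqrt2L$. The upper bounds follow from Lemma 1 and Theorems 1 and 2.

For the grid, Matoušek, Nikolov and Talwar [13] prove $\gamma_2(A)=\Theta(\log^dn)$. They also prove $\gamma_2(A)=O(D\log n)$ for every matrix with $n$ columns. Thus $D=\Omega(\log^{d-1}n)$, and Section 8.1 applies. □

## 10. CONCLUSIONS AND FUTURE WORK

Under a known independent prior, the determinant lower bound governs the accuracy of a StatDB that gives unlimited, always-correct answers. For the worst prior, it determines the optimal error up to constants under average privacy. Protecting every individual with probability one costs at most a further factor $O(\sqrt{\log n})$, and some workloads require it.

Several questions remain. First, Theorem 1 is tight as a bound in terms of $D$, but does not determine the optimum of each workload. In particular, Corollary 1 leaves a factor $\sqrt{\log n}$ for the full range workload. Second, each query needs only a scan of $M$ tables, but we have no efficient way to prepare them, and the constants are very large. Third, our error is measured separately for each query, so the longest interval on the sheet may be longer. Finally, an adversary with knowledge that the prior does not reflect can rule out stored tables. The accuracy attainable against such an adversary is not settled here.

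## REFERENCES

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

[2] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[3] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615.

[4] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[5] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. arXiv:1806.09087.

[6] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[7] X. Fang, Z.-Y. Su, J. Wang, and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

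[8] R. Gopal, R. Garfinkel, and P. Goes. Confidentiality via camouflage: The CVC approach to disclosure limitation when answering queries to databases. *Operations Research*, 50(3):501–516, 2002.

[9] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[10] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160, 1986.

[11] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. $l$-diversity: Privacy beyond $k$-anonymity. In *ICDE*, 2006.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

[13] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. arXiv:1408.1376.

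[14] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[15] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[16] B. Rassouli, F. E. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711.

[17] V. Rastogi, S. Hong, and D. Suciu. The boundary between privacy and utility in data publishing. In *VLDB*, 2007.

[18] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.

[19] X. Xiao and Y. Tao. Dynamic anonymization: Accurate statistical analysis with privacy preservation. In *SIGMOD*, 2008.

[20] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *TODS*, 35(2), 2010.

[21] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. arXiv:1602.05565.
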